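\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\ug}{\underline{g}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The dual spectral projected gradient method for log-determinant
semidefinite programming without strict feasibility}
\author{Claude}
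\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Namchaisiri, Liu and Yamashita (2024) proved that their dual spectral projected
gradient (DSPG) method converges in objective value when the linear constraints
are independent and have a positive definite solution. We remove both
assumptions without changing the method. If the constraints have positive
semidefinite solutions but all of them are singular, the dual iterates diverge.
We show that the primal iterates still converge to a feasible matrix of maximum
rank, which is the same for every run, and that the stopping residual at
iteration $k$ has exact order $k^{-1/2}$. The method solves the facially reduced
primal--dual pair if and only if the singularity degree is one. The primal error
is then $\Theta(k^{-1/2})$ and the error of the reduced dual value is $O(1/k)$.
\end{abstract}

\section{Introduction}

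We study the log-determinant problem
\begin{equation}\label{primal}
\begin{split}
\min_{X\in\bS^n}&\ \ f(X):=C\bullet X-\mu\log\det X+\phi(X)\\
\text{s.t.}&\ \ \A(X)=b,\ X\succ0,
\end{split}
\end{equation}
with data $C\in\bS^n$, $b\in\R^m$, a linear map $\A:\bS^n\to\R^m$, weights
$\mu,\rho,\lambda>0$, and
\[
\phi(X):=\rho\sum_{i<j}|X_{ij}|+\lambda\sum_{i<j}\sum_{s<t}|X_{ij}-X_{st}|.
\]
Lin et al.~\cite{LSTW} use this model to estimate a concentration matrix whose
entries are sparse and clustered.

Nakagaki et al.~\cite{NFKY} designed the dual spectral projected gradient (DSPG)
method for the case $\lambda=0$, building on the non-monotone method of Birgin
et al.~\cite{BMR}. Namchaisiri, Liu and Yamashita~\cite{NLY} adapted it to
\eqref{primal}. Their main theorem \cite[Theorem~3.9]{NLY} says that the dual
objective values reach or converge to the optimal value, provided that $\A$ is
surjective, $\A(X)=b$ has a positive definite solution (strict feasibility), and
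the dual is feasible. Namchaisiri and Yamashita~\cite{NY} extended this theorem
to sums of $\ell_p$-norms under the same three assumptions.

Strict feasibility fails for natural constraints, such as the zero row sums in
graph Laplacian estimation~\cite{EPO}, and its failure need not be visible in
the data. The meaningful problem is then the \emph{reduced problem}, in which
$X$ ranges over the positive semidefinite solutions of maximum rank and
$\det X$ is replaced by the product of the nonzero eigenvalues. Their common
range is normally found by facial reduction. The least number of reduction steps
is called the singularity degree~\cite{DW,Sturm}. We ask what the DSPG method
computes when it is run with no such preprocessing.

The closest earlier results concern either exact paths or gradient descent with
a fixed step. Sremac et al.~\cite{SWW} showed that the maximizers of $\log\det$
over a perturbation of a bounded spectrahedron converge to a relative interior
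point, and gave a sufficient condition for this point to be the analytic center.
Halick\'a et al.~\cite{HKR} showed that the central path of a semidefinite
program converges but can miss the analytic center. Ji et al.~\cite{JDST} proved
that gradient descent and the regularization path have the same limiting
direction for certain classification losses. Hirai and Sakabe~\cite{HS} and
Sakabe~\cite{Sakabe} described the divergence of gradient methods on unbounded
convex functions with Lipschitz gradients. Analyses of non-monotone methods
without a global Lipschitz constant~\cite{JW,KM} work near accumulation points.
In our setting the dual sequence has no accumulation point, and the gradient
need not be Lipschitz continuous even on a level set.

The following results hold for the algorithm of \cite{NLY}, with every dual
feasible starting point and every choice of its parameters.
\begin{itemize}
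\item The dual objective values always reach or tend to the dual optimal value,
finite or not (Theorem~\ref{thm:value}).
\item Suppose that $\A(X)=b$ has a positive semidefinite solution but no positive
definite one. Then the primal iterates converge to a solution of maximum rank
that depends only on the problem data (Theorem~\ref{thm:main}). The stopping
residual is $\Theta(k^{-1/2})$, whatever the singularity degree
(Theorem~\ref{thm:residual}).
\item In that case, the method solves the reduced problem and its dual if and
only if the singularity degree is one (Theorem~\ref{thm:iff}). The primal error
is then $\Theta(k^{-1/2})$ (Theorem~\ref{thm:rate}). On an instance of degree
two, every run converges to a nonoptimal matrix (Section~\ref{sec:examples}).
\end{itemize}
The main difficulty is that the primal iterates are not known in advance to be
bounded. Lemma~\ref{lem:key} controls the non-monotone line search without this
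information. It allows us to show that the iterates follow a quadratic penalty
path with vanishing relative error.

Section~\ref{sec:method} recalls the method and defines the reduced problem.
Section~\ref{sec:analysis} proves convergence, and Section~\ref{sec:complexity}
proves the rates. Two examples are given in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

The space $\bS^n$ of symmetric matrices carries the inner product
$X\bullet Y=\tr(XY)$. All norms are Euclidean or Frobenius norms, $\A^\top$ is
the adjoint of $\A$, and $P_\Omega$ is the projection onto $\Omega$. For
$Z,Z'\succ0$ we put
\[
B(Z,Z'):=\sum_i(x_i-\log x_i-1)\ge0,
\]
where the $x_i$ are the eigenvalues of $(Z')^{-1}Z$. Thus $B(Z,Z')\to0$ if and
only if all $x_i\to1$.

We write $a\lesssim a'$ if $a\le ca'$ for a constant $c>0$, and $a\asymp a'$ if
also $a'\lesssim a$. Constants may depend on the data, the parameters and the
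starting point, but not on iteration indices or other running variables. An
unnumbered $c$ may change from line to line.

\section{The DSPG method and the reduced problem}\label{sec:method}

Let $\W:=\{W\in\bS^n: W_{ii}=0,\ |W_{ij}|\le\rho\}$, and let $\SC\subset\bS^n$ be
the polytope whose support function is the second term of $\phi$. Both sets
contain $0$ and consist of matrices with zero diagonal, and
\[
\phi(X)=\max\{(W/2+S)\bullet X: W\in\W,\ S\in\SC\}.
\]
(In \cite{NLY} the diagonal of $W$ is not required to vanish, which adds
$\frac\rho2\sum_i|X_{ii}|$ to $\phi$. Our theorems and proofs apply to either
convention.) For $U=(y,W,S)$, define
\[
V(U):=W/2+S,\qquad Z(U):=C-\A^\top(y)+V(U),\qquad X(U):=\mu Z(U)^{-1}.
\]
With $\M:=\R^m\times\W\times\SC$ and $\F:=\{U\in\M: Z(U)\succ0\}$, the dual
problem is
\begin{equation}\label{dual}
g^*:=\sup_{U\in\F}g(U),\qquad
g(U):=b^\top y+\mu\log\det Z(U)+n\mu-n\mu\log\mu .
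\end{equation}
The function $g$ is concave, and
$\nabla g(U)=(b-\A(X(U)),\,X(U)/2,\,X(U))$. Our only standing assumption is the
one needed to start the method.

\begin{assumption}
The set $\F$ is nonempty.
\end{assumption}

\begin{algo}[{\cite[Algorithm~1]{NLY}}]\label{alg}\leavevmode
\begin{description}
\item[Initialization.] Fix $\varepsilon\ge0$, $\tau,\gamma,\beta\in(0,1)$,
$0<\alpha_{\min}<\alpha_{\max}$, an integer $M\ge1$, $U^0\in\F$ and
$\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. Repeat the following steps for
$k=0,1,\dots$
\item[Step 1.] Compute $R^k:=P_\M(U^k+\nabla g(U^k))-U^k$. Stop if
$\|R^k\|\le\varepsilon$.
\item[Step 2.] Compute $D^k:=P_\M(U^k+\alpha_k\nabla g(U^k))-U^k$ and the least
eigenvalue $\theta$ of $Z(U^k)^{-1}(Z(U^k+D^k)-Z(U^k))$. Put $\nu_k:=1$ if
$\theta\ge0$, and $\nu_k:=\min\{1,-\tau/\theta\}$ otherwise. Take the largest
$\sigma_k\in\{1,\beta,\beta^2,\dots\}$ with
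\[
g(U^k+\sigma_k\nu_kD^k)\ge\ug_k+\gamma\sigma_k\nu_k\ip{\nabla g(U^k)}{D^k},
\qquad \ug_k:=\min_{\max\{0,k-M+1\}\le j\le k}g(U^j).
\]
\item[Step 3.] Put $U^{k+1}:=U^k+\sigma_k\nu_kD^k$ and
$p_k:=\ip{U^{k+1}-U^k}{\nabla g(U^{k+1})-\nabla g(U^k)}$. If $p_k\ge0$, put
$\alpha_{k+1}:=\alpha_{\max}$. Otherwise let $\alpha_{k+1}$ be the projection of
$-\|U^{k+1}-U^k\|^2/p_k$ onto $[\alpha_{\min},\alpha_{\max}]$.
\end{description}
\end{algo}

We take $\varepsilon=0$ unless stated otherwise, and write $X^k,Z^k,V^k$ for the
values of $X,Z,V$ at $U^k$.

Let $\PC:=\{X\succeq0:\A(X)=b\}$. For $U\in\F$, the definitions give
\begin{align}
\ip{\nabla g(U)}{U'-U}&=b^\top(y'-y)+X(U)\bullet(Z(U')-Z(U))
 &&(U'\in\M),\label{id1}\\
\ip{\nabla g(U)}{U'-U}&=g(U')-g(U)+\mu B(Z(U'),Z(U))
 &&(U'\in\F),\label{id2}\\
b^\top y&=X\bullet(C+V(U)-Z(U)) &&(X\in\PC).\label{id3}
\end{align}
The last identity holds for all $U\in\M$.

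Suppose that $\PC\ne\emptyset$, and let $r$ be the maximum rank in $\PC$. By
convexity, the matrices of rank $r$ in $\PC$ have a common range, which contains
the range of every matrix in $\PC$. Fix an orthogonal matrix $(Q_1,Q_2)$ such
that the $r$ columns of $Q_1$ span this range. From now on, subscripts
$11,12,22$ denote the blocks $Q_i^\top XQ_j$, and an empty determinant is $1$.
Put $\PC^\circ:=\{X\in\PC:X_{11}\succ0\}$. The reduced problem and its dual
objective function are
\begin{equation}\label{reduced}
\begin{gathered}
\bar f^*:=\min_{X\in\PC^\circ}\bar f(X),\qquad
\bar f(X):=C\bullet X-\mu\log\det X_{11}+\phi(X),\\
\bar g(U):=b^\top y+\mu\log\det Z(U)_{11}+r\mu-r\mu\log\mu .
\end{gathered}
\end{equation}
If $r=n$, then $\bar f=f$ and $\bar g=g$. By \eqref{id3}, for $X\in\PC^\circ$ and
$U\in\F$,
\begin{equation}\label{gap}
\bar f(X)-\bar g(U)=\big[\phi(X)-V(U)\bullet X\big]
+\mu B\big(Z(U)_{11},\,\mu X_{11}^{-1}\big).
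\end{equation}
Both terms are nonnegative, so $\bar g\le\bar f^*$ on $\F$. Taking $U=U^0$ shows
that $\bar f$ has compact sublevel sets in $\PC^\circ$. Since $\bar f$ is strictly
convex, it has a unique minimizer $X^*$.

We need only the following description of the singularity degree $d$. It is $0$
if $r=n$. It is $1$ if $r<n$ and some $w\in\R^m$ satisfies
\begin{equation}\label{sd1}
b^\top w=0,\qquad -\A^\top(w)\succeq0,\qquad
\operatorname{rank}\A^\top(w)=n-r .
\end{equation}
In all other cases $d\ge2$. Algorithm~\ref{alg} is given none of $r$, $d$ and
$Q_1$.

\section{Convergence Analysis}\label{sec:analysis}

We use the abbreviations
\begin{gather*}
g_k:=g(U^k),\qquad s_k:=\sigma_k\nu_k,\qquad h_k:=s_k\alpha_k,\qquad
t_k:=1+\sum_{j<k}h_j,\\
\pi_k:=\ip{\nabla g(U^k)}{D^k}^{1/2},\qquad q_k:=s_k\pi_k^2,\qquad
\Lambda_k:=1+\tr X^k .
\end{gather*}
The first lemma collects standard estimates (compare \cite{NFKY,NLY}), with
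their dependence on $\Lambda_k$ made explicit. Comparing consecutive steps as in
(f) is a device of Dai~\cite{Dai}.

\begin{lemma}[Estimates for one step]\label{lem:step}
If Algorithm~\ref{alg} does not stop at iteration $k$, then $\pi_k>0$, the line
search terminates, and the following hold for every $U\in\M$.
\begin{itemize}
\item[\rm(a)] $U^{k+1}\in\F$, $X^{k+1}\preceq X^k/(1-\tau)$,
$\ug_{k+1}\ge\ug_k$, and $g_{k+1}\ge\ug_i+\gamma q_k$ for all $i\le k$.
\item[\rm(b)] $\|b-\A(X^k)\|\le\|R^k\|\lesssim\pi_k\lesssim\Lambda_k$ and
$\|U^{k+1}-U^k\|\lesssim q_k/\pi_k\le\sqrt{q_k}\le\pi_k$.
\item[\rm(c)] $g_k-g_{k+1}\lesssim\Lambda_k^2\|U^{k+1}-U^k\|^2$ and
$s_k\gtrsim\Lambda_k^{-2}$.
\item[\rm(d)] $\ip{\nabla g(U^k)}{U-U^k}\lesssim\pi_k^2+\pi_k\|U-U^k\|$.
\item[\rm(e)] $\|U^{k+1}-U\|^2\le\|U^k-U\|^2-2h_k\ip{\nabla g(U^k)}{U-U^k}
+2\alpha_{\max}q_k$.
\item[\rm(f)] $\pi_{k+1}\lesssim\Lambda_k^2\pi_k$.
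\end{itemize}
\end{lemma}

\begin{proof}
The variational inequality of the projection reads
\begin{equation}\label{proj}
\alpha_k\ip{\nabla g(U^k)}{U-U^k}\le\alpha_k\pi_k^2+\ip{D^k}{U-U^k}-\|D^k\|^2 .
\end{equation}
Taking $U=U^k$ gives $\|D^k\|^2\le\alpha_k\pi_k^2$. Then \eqref{proj} gives (d),
and it gives (e) after expanding $\|U^k+s_kD^k-U\|^2$. In the same way
$\|R^k\|^2\le\ip{\nabla g(U^k)}{R^k}$, so (d) yields $0<\|R^k\|\lesssim\pi_k$. The
$y$-block of $R^k$ is $b-\A(X^k)$, and
$\pi_k^2\le\|\nabla g(U^k)\|\|D^k\|\lesssim\Lambda_k\pi_k$. With $s_k\le1$, this
proves (b).

For $0\le s\le\nu_k$ we have $Z(U^k+sD^k)\succeq(1-\tau)Z^k$. This segment
therefore lies in $\F$, and the Hessian of $g$ has norm $\lesssim\Lambda_k^2$ on
it. Hence
\[
g(U^k+sD^k)\ge g_k+s\pi_k^2-c\Lambda_k^2s^2\|D^k\|^2 .
\]
So the line search accepts every trial step below a fixed multiple of
$\Lambda_k^{-2}$. Also $|\theta|\lesssim\Lambda_k\|D^k\|\lesssim\Lambda_k^2$, so
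$\nu_k\gtrsim\Lambda_k^{-2}$. This proves (c), and (a) follows from the acceptance
test. Finally, (d) with $U=U^{k+1}+D^{k+1}$ gives
\begin{align*}
\pi_{k+1}^2&=\ip{\nabla g(U^{k+1})-\nabla g(U^k)}{D^{k+1}}
+\ip{\nabla g(U^k)}{U-U^k}-q_k\\
&\lesssim\Lambda_k^2\pi_k\pi_{k+1}+\pi_k^2,
\end{align*}
which implies (f).
\end{proof}

\begin{lemma}[Lower bound of the residual]\label{lem:lower}
If strict feasibility fails, then $g^*=+\infty$, Algorithm~\ref{alg} never stops,
and $\|b-\A(X^k)\|\gtrsim(1+\|U^k-U^0\|)^{-1}$.
\end{lemma}

\begin{proof}
The relative interior of the cone $\{\A(X):X\succeq0\}$ is $\{\A(X):X\succ0\}$,
which does not contain $b$. Proper separation gives $w$ such that
$E:=-\A^\top(w)\succeq0$ and $b^\top w\ge0$, where $E$ and $b^\top w$ are not both
zero. Hence $g(U^0+(sw,0,0))\to\infty$ as $s\to\infty$. Moreover,
\[
w^\top(b-\A(X^k))=b^\top w+E\bullet X^k\ge b^\top w+\mu\tr E/\|Z^k\| ,
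\]
and $\|Z^k\|\lesssim1+\|U^k-U^0\|$. In particular $R^k\ne0$.
\end{proof}

\begin{lemma}[Growth conditions]\label{lem:growth}
Suppose that strict feasibility fails, and that either $\PC\ne\emptyset$ or
$\{\ug_k\}$ is bounded. Then there are $c_1,c_2>0$ such that every iterate
$U=U^k$ satisfies
\begin{equation}\label{G}
g(U)-g_0\lesssim\log(3+\|U-U^0\|),\qquad
\ip{\nabla g(U)}{U^0-U}\ge c_1\tr X(U)-c_2 .
\end{equation}
In the first case \eqref{G} holds for all $U\in\F$. In the second case $\{g_k\}$
is bounded.
\end{lemma}

\begin{proof}
If $\PC\neq\emptyset$, then $b^\top y$ is bounded above on $\F$ by \eqref{id3}.
This gives the first inequality. It also gives the second, whose left side equals
$b^\top(y^0-y)+X(U)\bullet Z^0-n\mu$ by \eqref{id1}.

Now let $\{\ug_k\}$ be bounded. By Lemma~\ref{lem:step}(a),(b),
\[
g_j-g_{j+1}\le\|b\|\|U^{j+1}-U^j\|-n\mu\log(1-\tau)\lesssim1+q_j
\lesssim1+g_{j+1}-g_0 .
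\]
Thus $1+g_j-g_0\lesssim1+g_{j+1}-g_0$. Among any $M$ consecutive values $g_j$, one
is at most $\sup_k\ug_k$, so $\{g_k\}$ is bounded. The second inequality follows
from \eqref{id2} and $\mu B(Z^0,Z^k)\ge\frac12X^k\bullet Z^0-n\mu$.
\end{proof}

Under a monotone line search, $\sum_{i<k}q_i\le(g_k-g_0)/\gamma$. For $M>1$ the
gain of one step may be lost in the next few steps, and
Lemma~\ref{lem:step}(f) is too weak to limit the loss when $\Lambda_k$ is large.
The next lemma bounds a truncated sum instead. Put
\[
N_k:=3+\max_{j\le k+M}\|U^j-U^0\|,\qquad q_i(N):=q_i\min\{1,N/\pi_i\},\qquad
\eta:=2^{-M-2}.
\]

\begin{lemma}[Accumulated error]\label{lem:key}
Under the hypotheses of Lemma~\ref{lem:growth}, for all $k$ and all $N\ge N_k$,
\[
\sum_{i<k}q_i(N)\lesssim N^{2-\eta}.
\]
\end{lemma}

\begin{proof}
By \eqref{G} and Lemma~\ref{lem:step}(a),
\begin{equation}\label{qlog}
q_j\lesssim\log N\qquad(j<k+M).
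\end{equation}
For $j\le k+M$, Lemmas~\ref{lem:lower} and~\ref{lem:step}(b) give
$1\lesssim N\pi_j$. With \eqref{G} and Lemma~\ref{lem:step}(d), we obtain
$\Lambda_j\lesssim\pi_j^2+N\pi_j$, that is,
\begin{equation}\label{pilower}
\pi_j\gtrsim\min\{\sqrt{\Lambda_j},\ \Lambda_j/N\}.
\end{equation}
Call $j$ \emph{steep} if $\Lambda_j\ge N^2$.

Fix $i<k$ and put $e_j:=g_j-\ug_i$. By Lemma~\ref{lem:step}(a),
\begin{equation}\label{window}
e_{j+1}\ge\gamma q_j>0,\qquad \Lambda_{j'}\lesssim\Lambda_j
\qquad(i\le j\le j'\le i+M).
\end{equation}
Let $\Gamma_i:=\ug_{i+M}-\ug_i$, and choose $z\in\{i+1,\dots,i+M\}$ with
$e_z=\Gamma_i$. Since $\sum_{i<k}\Gamma_i\le M(\ug_{k+M}-g_0)\lesssim\log N$, it
suffices to prove
\begin{equation}\label{charge}
q_i(N)\lesssim N^{2-2\eta}(\log N)\,\Gamma_i .
\end{equation}
Let $p$ be the first index in $\{i+1,\dots,z\}$ that is not steep, or $p=z$ if
there is none. We first show that
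\begin{equation}\label{steep}
e_{i+1}\lesssim\sqrt{\Lambda_p}\;e_p .
\end{equation}

Put $\hat\pi_j:=\max\{\pi_j,\sqrt{\Lambda_p}\}$. Every $v$ with $i<v<p$ is steep,
so $\pi_v^2\gtrsim\Lambda_v\gtrsim\Lambda_p$ and $\hat\pi_v\asymp\pi_v$. Step $v$
therefore changes $y$ by $\lesssim q_v/\pi_v\lesssim e_{v+1}/\hat\pi_v$. Since $\W$
and $\SC$ are bounded, it changes $(W,S)$ by
$\lesssim s_v=q_v/\pi_v^2\lesssim e_{v+1}/\Lambda_v$. The $y$-block of
$\nabla g(U^j)$ has norm $\lesssim\pi_j$, and its other blocks have norm
$\lesssim\Lambda_j$. Concavity and \eqref{window} now give a constant $c_3\ge1$
such that, for $i<l<j\le p$,
\begin{equation}\label{back}
e_l\le e_j+\ip{\nabla g(U^j)}{U^l-U^j}
\le c_3\sum_{v=l}^{j-1}e_{v+1}\Big(1+\frac{\hat\pi_j}{\hat\pi_v}\Big).
\end{equation}

Let $A:=2c_3M$ and $\omega:=e_{i+1}\sqrt{\Lambda_p}$. We prove
$e_j\hat\pi_j\gtrsim\omega$ by induction on $j=i+1,\dots,p$. There are at most $M$
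steps, so the final constant is uniform. The claim is immediate if
$e_{i+1}\le A^{j-i-1}e_j$, which covers $j=i+1$. Otherwise, let $l$ be the largest
index with $i<l<j$ and $e_l>A^{j-l}e_j$. For $l<v\le j$ we then have
\[
e_v\le A^{j-v}e_j\le\min\{e_l/A,\ A^Me_j\}.
\]
For $l\le v<j$, the induction hypothesis gives
$1/\hat\pi_v\lesssim e_v/\omega\le e_l/\omega$. Substituting into \eqref{back},
\[
e_l\le\frac{e_l}{2}+c\,e_j\hat\pi_j\,\frac{e_l}{\omega},
\]
which completes the induction. Taking $j=p$ and using
$\hat\pi_p\lesssim\Lambda_p$ proves \eqref{steep}.

\emph{Case 1: $p$ is steep.} Then $p=z$ and $\Lambda_i\gtrsim\Lambda_p\ge N^2$, so
$\pi_i\gtrsim\sqrt{\Lambda_p}$ by \eqref{pilower}. By \eqref{steep},
$q_i(N)\le Nq_i/\pi_i\lesssim N\Gamma_i$, which implies \eqref{charge}.

\emph{Case 2: $p$ is not steep.} If $\Gamma_i>N^{2\eta-2}$, then \eqref{charge}
follows from \eqref{qlog}. Assume that $\Gamma_i\le N^{2\eta-2}$. For $p\le v<z$ we
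have $\Lambda_v\lesssim N^2$, and hence $\Lambda_v\lesssim N\pi_v$ by
\eqref{pilower}. Lemma~\ref{lem:step}(b),(c) gives a constant $c_4$ such that
\[
e_v\le e_{v+1}+c\Lambda_v^2q_v^2/\pi_v^2\le e_{v+1}(1+x_{v+1}),
\qquad x_j:=c_4N^2e_j .
\]
In particular $1+x_v\le(1+x_{v+1})^2$. Therefore
\[
e_p\le e_z(1+x_z)^{2^M}\le\Gamma_i(1+c_4N^{2\eta})^{2^M}\lesssim N^{1/2}\Gamma_i .
\]
By \eqref{steep}, $q_i\lesssim Ne_p\lesssim N^{3/2}\Gamma_i$, which again implies
\eqref{charge}.
\end{proof}

The truncated quantities $q_i(N)$ are enough to control distances.

\begin{lemma}[Distance estimate]\label{lem:dist}
Assume the hypotheses of Lemma~\ref{lem:growth}. Let $i<k$, $U\in\M$,
$\zeta\le\ip{\nabla g(U^i)}{U-U^i}$ and $N\ge\max\{N_k,\|U-U^0\|,\zeta\}$. Then
\begin{equation}\label{fejer}
\|U^{i+1}-U\|^2\le\|U^i-U\|^2-2h_i\zeta+c\,q_i(N),
\end{equation}
where $c$ does not depend on $i,k,U,\zeta,N$. Moreover, $N_k^2\lesssim t_k$ and
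$t_k\to\infty$.
\end{lemma}

\begin{proof}
If $\pi_i\le N$, then \eqref{fejer} follows from Lemma~\ref{lem:step}(e). If
$\pi_i>N$, then the two squared distances differ by at most
$4N\|U^{i+1}-U^i\|\lesssim Nq_i/\pi_i$, and
$h_i\zeta\lesssim Nq_i/\pi_i^2\le Nq_i/\pi_i$. This proves \eqref{fejer}.

Sum \eqref{fejer} with $U=U^0$, $\zeta=-c_2$ and $N=N_k$. By Lemma~\ref{lem:key},
$\|U^j-U^0\|^2\lesssim t_k+N_k^{2-\eta}$ for $j\le k$. By \eqref{qlog}, each of the
next $M$ steps has squared length $\lesssim\log N_k$. Hence
$N_k^2\lesssim t_k+N_k^{2-\eta}$, and so $N_k^2\lesssim t_k$.

If $\{t_k\}$ were bounded, then $\{U^k\}$ would be bounded. The inequality
$g_k\ge g_0$ would keep $\det Z^k$ away from zero, so $\{\Lambda_k\}$ would be
bounded. Lemma~\ref{lem:step}(c) would then give $h_k\gtrsim1$, a contradiction.
\end{proof}

\begin{theorem}[Convergence of the objective value]\label{thm:value}
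For arbitrary $\A$ and $b$, Algorithm~\ref{alg} either stops at an optimal
solution of \eqref{dual} or satisfies $g(U^k)\to g^*$. The value $g^*$ is finite
if and only if strict feasibility holds.
\end{theorem}

\begin{proof}
If $R^k=0$, then $\nabla g(U^k)$ is normal to $\M$ at $U^k$, so $U^k$ is optimal.

Suppose that some $\hat X\in\PC$ is positive definite. This is essentially the
case treated in \cite{NLY}. By \eqref{id3},
$g(U)=\mu\log\det Z(U)-\hat X\bullet Z(U)+O(1)$ on $\F$. Hence $g^*<\infty$, and
$g_k\ge g_0$ implies that $\{Z^k\}$ and $\{X^k\}$ are bounded. Since $y^k-y^0$ lies
in the range of $\A$, the sequence $\{U^k\}$ is bounded too. If it is infinite,
Lemma~\ref{lem:step}(a),(c),(f) gives
\[
\pi_{i+M}^2\lesssim\min_{i\le j<i+M}q_j\lesssim\ug_{i+M}-\ug_i\to0 .
\]
Concavity and Lemma~\ref{lem:step}(d) then give $\liminf g_k\ge g(U)$ for every
$U\in\F$.

Suppose that strict feasibility fails, so that $g^*=\infty$. If $\{\ug_k\}$ were
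bounded, Lemma~\ref{lem:growth} would allow us to choose $U\in\F$ with
$g(U)\ge1+\sup_kg_k$. Summing \eqref{fejer} with $\zeta=1$ and
$N=\max\{N_k,\|U-U^0\|\}$ would give
$2(t_k-1)\le\|U^0-U\|^2+O(t_k^{1-\eta/2})$. This contradicts $t_k\to\infty$.
Hence $g_k\ge\ug_k\to\infty$.
\end{proof}

We turn to the primal iterates. \emph{From here to the end of
Section~\ref{sec:complexity}, we assume that $\PC\ne\emptyset$ and $r<n$.} For
$t\ge1$, consider
\begin{equation}\label{path}
\Phi(t):=\max_{U\in\F}\Big\{g(U)-\frac{\|y\|^2}{4t}\Big\}.
\end{equation}
The maximum is attained, by \eqref{G} and the barrier property of $\log\det$. A
point $U\in\F$ is a maximizer if and only if
\begin{equation}\label{kkt}
y=2t\,(b-\A(X(U))),\qquad V(U)\bullet X(U)=\phi(X(U)).
\end{equation}
In that case $X(U)$ minimizes the penalty function $f(X)+t\|\A(X)-b\|^2$.

We use two standard facts \cite{BCR,DM}. A semialgebraic set-valued map with
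nonempty values has a semialgebraic selection. A semialgebraic function on
$[1,\infty)$ equals, for large $t$, a convergent Puiseux series
$\sum_{i\ge i_0}a_it^{-i/\ell}$ with integers $i_0$ and $\ell\ge1$, which may be
differentiated term by term. Since \eqref{kkt} is semialgebraic in $(t,U)$, we
can fix a semialgebraic selection $U_t=(y_t,W_t,S_t)$ of maximizers, without
reference to the algorithm. We write $X_t,Z_t,V_t$ for the associated matrices.
The rank argument in the next proof is the one used for related paths in
\cite{HKR,SWW}.

\begin{lemma}[The penalty path]\label{lem:path}
As $t\to\infty$, the limits
\[
X^\infty:=\lim X_t\in\PC^\circ,\qquad u:=\lim y_t/\sqrt t,\qquad
\bar Z:=\lim\,(Z_t)_{11}
\]
exist, and $b^\top y_t$ is bounded. We have $b^\top u=0$ and
$0\ne-\A^\top(u)\succeq0$. With $\kappa:=\|u\|^2/4$ and some $c_\infty\in\R$,
\begin{gather}
g(U_t)=\kappa\log t+c_\infty+o(1),\qquad
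\frac{dU_t}{dt}=\Big(\frac{u}{2\sqrt t},0,0\Big)+o(t^{-1/2}),\label{asym}\\
X^\infty_{11}\bullet\bar Z=n\mu-2\kappa .\label{trace}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{G} and \eqref{kkt},
\[
c_1\tr X_t-c_2\le\ip{\nabla g(U_t)}{U^0-U_t}\le\frac{y_t^\top(y^0-y_t)}{2t}
\le\frac{\|y^0\|^2-\|y_t\|^2}{4t}.
\]
So the semialgebraic functions $X_t$, $y_t/\sqrt t$, $W_t$ and $S_t$ are bounded.
Their Puiseux expansions show that they converge, and give the formula for
$dU_t/dt$. By \eqref{kkt}, $X^\infty\in\PC$ and
\[
b^\top y_t=X_t\bullet(C+V_t)-n\mu+\|y_t\|^2/(2t).
\]
Thus $b^\top y_t$ is bounded, and \eqref{id3} gives
$X^\infty\bullet Z_t\to n\mu-2\kappa$.

Take $\hat X\in\PC^\circ$. By \eqref{id3}, $\hat X\bullet Z_t$ is bounded. This
implies $\hat X\preceq cX_t$, so $X^\infty\in\PC^\circ$. It also implies that
$(Z_t)_{11}$ is bounded, and hence convergent. This proves \eqref{trace}.

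For large $t$ the function $\Phi$ is differentiable, and
$\Phi(t')\ge g(U_t)-\|y_t\|^2/(4t')$ with equality at $t'=t$. Hence
$\Phi'(t)=\|y_t\|^2/(4t^2)=\kappa/t+O(t^{-1-1/\ell})$ for some $\ell\ge1$.
Integrating and using $g(U_t)=\Phi(t)+\kappa+o(1)$ gives \eqref{asym}. Since
$\Phi(t)\to g^*=\infty$, we have $u\ne0$. By \eqref{kkt}, $u$ lies in the range of
$\A$, so $\A^\top(u)\ne0$. Finally, $-\A^\top(u)=\lim Z_t/\sqrt t\succeq0$ and
$b^\top u=\lim b^\top y_t/\sqrt t=0$.
\end{proof}

We compare $U^k$ with the point of the path at time $t_k$. By \eqref{id2} and
\eqref{kkt},
\begin{equation}\label{delta}
\delta_k:=g(U_{t_k})+\frac{y_{t_k}^\top(y^k-y_{t_k})}{2t_k}-g_k
=\mu B(Z^k,Z_{t_k})+\big[\phi(X_{t_k})-V^k\bullet X_{t_k}\big],
\end{equation}
where both terms on the right are nonnegative.

\begin{lemma}[The iterates follow the path]\label{lem:track}
We have $\|U^k-U_{t_k}\|=o(\sqrt{t_k})$ and $\delta_k\to0$.
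\end{lemma}

\begin{proof}
Given $k$, let $N$ be a large fixed multiple of $\sqrt{t_k}$. By
Lemmas~\ref{lem:dist} and~\ref{lem:path}, the multiple can be chosen so that $N$
exceeds $N_{k+M}$, $\|U_{t_i}-U^0\|$ and $g(U_{t_i})-g_0$ for all $i\le k$.
Lemma~\ref{lem:key} gives
\begin{equation}\label{errsum}
\sum_{i<k+M}q_i(N)=o(t_k).
\end{equation}
Put $\varrho_i:=\|U^i-U_{t_i}\|^2$. For $i<k$, inequality \eqref{fejer} with
$U=U_{t_i}$ and $\zeta=g(U_{t_i})-g_i$ reads
\[
\|U^{i+1}-U_{t_i}\|^2\le\varrho_i-2h_i\delta_i
+\frac{h_i}{t_i}\,y_{t_i}^\top(y^i-y_{t_i})+c\,q_i(N).
\]
The motion of the path cancels the third term. Indeed, \eqref{asym} gives
\[
U_{t_{i+1}}-U_{t_i}=h_i\Big[\Big(\frac{y_{t_i}}{2t_i},0,0\Big)+o(t_i^{-1/2})\Big]
\qquad(i\to\infty).
\]
Also $\varrho_i\lesssim t_i$, and $\|U^{i+1}-U^i\|^2\lesssim\log N_i=o(t_i)$ by
\eqref{qlog}. Expanding the square, we obtain
\[
\varrho_{i+1}=\|U^{i+1}-U_{t_i}\|^2
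-\frac{h_i}{t_i}\,y_{t_i}^\top(y^i-y_{t_i})+o(h_i),
\]
with a remainder that does not depend on $k$. Thus
$\varrho_{i+1}\le\varrho_i-2h_i\delta_i+c\,q_i(N)+o(h_i)$. Summing and using
$t_k\to\infty$,
\begin{equation}\label{average}
\varrho_k+2\sum_{i<k}h_i\delta_i=o(t_k).
\end{equation}
This proves the first claim. With \eqref{asym} and \eqref{delta}, it also gives
\begin{equation}\label{gk}
g_k=\kappa\log t_k+c_\infty-\delta_k+o(1).
\end{equation}

Fix $\xi\in(0,1)$. The indices $i<k$ with $t_i\ge\xi t_k$ have total weight
$\sum h_i\ge(1-\xi)t_k-\alpha_{\max}$. By \eqref{errsum} and \eqref{average}, we can
choose such an index $i=i(k)$ with
\[
\delta_i+\sum_{v=i}^{i+M-1}q_v(N)\to0\qquad(k\to\infty).
\]
For large $k$, \eqref{delta} then gives $X^i\preceq2X_{t_i}$. Hence
$\pi_v\lesssim\Lambda_v\lesssim1$ and $q_v(N)=q_v$ for $i\le v<i+M$. For these $v$,
Lemma~\ref{lem:step}(b),(c) gives $g_{v+1}\ge g_v-cq_v$. Therefore
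$\ug_{i+M-1}\ge g_i-o(1)$. Every $g_j$ with $j\ge i$ is at least $\ug_{i+M-1}$, so
$g_k\ge g_i-o(1)$. Applying \eqref{gk} at $k$ and at $i$ yields
$\limsup\delta_k\le-\kappa\log\xi$. Letting $\xi\to1$ proves the second claim.
\end{proof}

We can now prove the main convergence theorem.

\begin{theorem}[Convergence of the primal iterates]\label{thm:main}
Let $\PC\ne\emptyset$ and $r<n$, and let $X^\infty\in\PC^\circ$, $u$ and $\kappa>0$
be as in Lemma~\ref{lem:path}. They depend only on the data of \eqref{primal}.
Every run of Algorithm~\ref{alg} satisfies $t_k\asymp k$ and
\begin{equation}\label{relative}
(1-o(1))X_{t_k}\preceq X^k\preceq(1+o(1))X_{t_k}.
\end{equation}
Moreover,
\[
X^k\to X^\infty,\qquad y^k/\sqrt{t_k}\to u,\qquad g(U^k)=\kappa\log k+O(1).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:track} and \eqref{delta}, $B(Z^k,Z_{t_k})\to0$. This is
\eqref{relative}, and it implies $X^k\to X^\infty$. So $\{\Lambda_k\}$ is bounded,
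and Lemma~\ref{lem:step}(c) gives $h_k\asymp1$ and $t_k\asymp k$. The other two
statements follow from Lemma~\ref{lem:track} and \eqref{gk}.
\end{proof}

Thus the primal limit identifies the range spanned by $Q_1$, and the limiting
direction of $y^k$ certifies that strict feasibility fails. The next theorem
decides when the method also solves the reduced problem.

\begin{theorem}[Optimality of the limit]\label{thm:iff}
Let $\PC\ne\emptyset$ and $r<n$. Then $\kappa\le\mu(n-r)/2$, and for every run the
following are equivalent:
\begin{itemize}
\item[\rm(i)] $X^k\to X^*$ and $\bar g(U^k)\to\bar f^*$;
\item[\rm(ii)] $\kappa=\mu(n-r)/2$;
\item[\rm(iii)] the singularity degree is one.
\end{itemize}
\end{theorem}

\begin{proof}
The Schur complement formula gives $(Z_t)_{11}\succeq\mu((X_t)_{11})^{-1}$, so
$\bar Z\succeq\mu(X^\infty_{11})^{-1}$. By \eqref{trace},
\[
\mu(n-r)-2\kappa=X^\infty_{11}\bullet\big(\bar Z-\mu(X^\infty_{11})^{-1}\big)\ge0 .
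\]
Hence (ii) holds if and only if $\bar Z=\mu(X^\infty_{11})^{-1}$. Since
$\delta_k\to0$, identity \eqref{delta} gives
\begin{equation}\label{limits}
Z^k_{11}\to\bar Z,\qquad \phi(X^\infty)-V^k\bullet X^\infty\to0 .
\end{equation}
By \eqref{gap},
$\bar f(X^\infty)-\bar g(U^k)\to\mu B(\bar Z,\mu(X^\infty_{11})^{-1})$. Since
$\bar g(U^k)\le\bar f^*\le\bar f(X^\infty)$, this limit is zero if and only if (i)
holds. So (i) and (ii) are equivalent.

If $w$ satisfies \eqref{sd1}, then the point $U^0+(\sqrt t\,w,0,0)$ shows that
$\Phi(t)\ge\frac{\mu(n-r)}2\log t-O(1)$. This gives (ii). Conversely, assume (ii).
By \eqref{asym} and the boundedness of $b^\top y_t$,
\[
t^{(n-r)/2}\asymp\det Z_t\le\det(Z_t)_{11}\,\det(Z_t)_{22}
\lesssim\det(Z_t)_{22}.
\]
So the positive semidefinite matrix $E:=-\A^\top(u)=\lim Z_t/\sqrt t$ has
$E_{22}\succ0$ and $E_{11}=0$. Its rank is $n-r$, and $w=u$ satisfies \eqref{sd1}.
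\end{proof}

\section{Iteration Complexity}\label{sec:complexity}

The objective value increases by only $O(1)$ between iterations $k/2$ and $k$.
This bounds the smallest residual in that range. To bound the residual at
iteration $k$ itself, we show that it cannot be much larger than its
predecessors. The proof counts separated directions on a sphere, in the spirit
of the length bounds for self-contracted curves~\cite{DDDL}.

\begin{lemma}[Upper bound of the residual]\label{lem:last}
We have $\pi_k\lesssim k^{-1/2}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Since $\{\Lambda_j\}$ is bounded, Lemma~\ref{lem:step} gives
$q_j\asymp\pi_j^2$, $\pi_{j+1}\lesssim\pi_j$ and $\|U^{j+1}-U^j\|\lesssim\pi_j$. Fix
$k\ge2M$ and put $I:=\lfloor k/(2M)\rfloor$. Let $j_0:=k$, and for $i<I$ let
$j_{i+1}$ attain the minimum that defines $\ug_{j_i-1}$. Then
$j_i-M\le j_{i+1}<j_i$ and $j_I\ge k/2$. Put
\[
a_i:=\pi_{j_i},\qquad F_i:=g_k-g_{j_i},\qquad l_i:=\|U^{j_i}-U^k\| .
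\]
The acceptance test and the three estimates above give
\begin{equation}\label{chain}
F_{i+1}-F_i\ge\gamma q_{j_i-1}\gtrsim a_i^2,\qquad l_i\lesssim a_1+\dots+a_i .
\end{equation}
There is also a constant $L\ge1$ such that $a_i\le La_{i+1}$ and, by
Lemma~\ref{lem:step}(d),
\begin{equation}\label{model}
g(U)\le g_{j_i}+La_i(a_i+\|U-U^{j_i}\|)\qquad(U\in\F).
\end{equation}
Call $i\ge1$ a \emph{record} if $a_i\le a_v$ for all $v\le i$. For a record,
\eqref{chain} gives $F_i\gtrsim a_i\sum_{v<i}a_v\gtrsim a_i(a_i+l_i)$. After
enlarging $L$, and using \eqref{model} with $U=U^k$, every record satisfies
\begin{equation}\label{record}
L^{-1}a_i(a_i+l_i)\le F_i\le La_i(a_i+l_i).
\end{equation}

Put $K:=6L^2$ and $i_0:=0$. As long as it exists, let $i_{v+1}$ be the first
$i\le I$ with $a_i\le a_{i_v}/K$. The indices $i_1<i_2<\cdots$ are records. For two
of them, $i<i'$, the inequalities $F_i\le F_{i'}$ and \eqref{record} give
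$6(a_i+l_i)\le a_{i'}+l_{i'}$. Hence $l_{i'}\ge a_i+l_i$. In particular
$l_{i'}\ge l_i$ and $l_{i'}\ge Ka_{i'}$.

Now take $i<i'$ among $i_2,i_3,\dots$, and consider the unit vectors
$T_i:=(U^{j_i}-U^k)/l_i$ and $T_{i'}$. The point $U:=U^k+l_iT_{i'}$ lies on the
segment from $U^k$ to $U^{j_{i'}}$. Concavity and \eqref{record} give
\[
g(U)\ge g_k-l_iF_{i'}/l_{i'}\ge g_k-2La_il_i/K .
\]
On the other hand, \eqref{model}, \eqref{record} and $l_i\ge Ka_i$ give
\[
g(U)\le g_k-a_il_i/L+La_il_i\big(1/K+\|T_i-T_{i'}\|\big).
\]
Together these imply $\|T_i-T_{i'}\|\ge1/(2L^2)$. The unit sphere is compact, so
the number of indices $i_0,i_1,\dots$ is at most a constant $J$ independent of
$k$.

By construction, $a_{i_{v+1}}\ge a_{i_{v+1}-1}/L\ge a_{i_v}/(KL)$. If $i_v$ is the
last selected index, then all $a_i$ exceed $a_{i_v}/K$. Hence
$a_i\ge(KL)^{-J}\pi_k$ for all $i\le I$, and \eqref{chain} gives
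$F_I\gtrsim k\pi_k^2$. Finally, $F_I=O(1)$ by Theorem~\ref{thm:main}, because
$j_I\ge k/2$.
\end{proof}

\begin{theorem}[Exact order of the residual]\label{thm:residual}
Let $\PC\ne\emptyset$ and $r<n$. Every run of Algorithm~\ref{alg} satisfies
\[
\|R^k\|\asymp\|\A(X^k)-b\|\asymp k^{-1/2}\qquad(k\ge1).
\]
Consequently, with a tolerance $\varepsilon>0$, the algorithm stops after
$\Theta(\varepsilon^{-2})$ iterations as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:step}(b) and~\ref{lem:last}. The
lower bounds follow from Lemma~\ref{lem:lower} and $N_k^2\lesssim t_k\lesssim k$.
\end{proof}

For the last result we use Hoffman's error bound~\cite{Hoffman} in the following
form. If an affine map $\mathcal T$ vanishes somewhere on the polyhedron $\M$,
then every $U\in\M$ is within distance $c\|\mathcal T(U)\|$ of a zero of
$\mathcal T$ in $\M$.

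\begin{theorem}[Rates for singularity degree one]\label{thm:rate}
If $d=1$, then every run of Algorithm~\ref{alg} satisfies
\[
\|X^k-X^*\|\asymp k^{-1/2},\qquad 0\le\bar f^*-\bar g(U^k)\lesssim k^{-1}
\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
Put $\xi:=k^{-1/2}$, let $w$ satisfy \eqref{sd1}, and let $E:=-\A^\top(w)$. Since
$E\bullet X^*=0$, the only nonzero block of $E$ is $E_{22}\succ0$. We have
$E_{22}\bullet X^k_{22}=w^\top(b-\A(X^k))\lesssim\xi$, and the least eigenvalue of
$X^k$ is at least $\mu/\|Z^k\|\gtrsim\xi$. So all eigenvalues of $X^k_{22}$ are of
exact order $\xi$. In particular $\|X^k-X^*\|\gtrsim\xi$. If $r=0$, the theorem
now follows from \eqref{gap}, so let $r\ge1$.

With $H:=(Z^k_{11})^{-1}Z^k_{12}$, block inversion gives
\begin{equation}\label{block}
X^k_{11}=\mu(Z^k_{11})^{-1}+HX^k_{22}H^\top,\qquad X^k_{12}=-HX^k_{22}.
\end{equation}
By Theorem~\ref{thm:iff} and its proof, $X^\infty=X^*$ and
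$\bar Z=\mu(X^*_{11})^{-1}$. Define
\begin{gather*}
\psi(U):=\phi(X^*)-V(U)\bullet X^*,\qquad
\chi_k:=\psi(U^k)+\|Z^k_{11}-\bar Z\|,\\
G_k:=\psi(U^k)+\mu B(Z^k_{11},\bar Z)+\mu B(\bar Z,Z^k_{11}).
\end{gather*}
By \eqref{limits}, $\chi_k\to0$, and therefore $\chi_k^2\lesssim G_k$. By
\eqref{gap}, $0\le\bar f^*-\bar g(U^k)\le G_k$. An affine image of a polyhedron is
closed, so $\chi_k\to0$ also shows that
\[
\UC:=\{U\in\M: Z(U)_{11}=\bar Z,\ \psi(U)=0\}
\]
is nonempty.

Let $U\in\UC$ and $\Delta:=Z(U)-Z^k$. By \eqref{id1}, \eqref{id3} and
\eqref{block},
\begin{align*}
\ip{\nabla g(U^k)}{U-U^k}&=\psi(U^k)+(X^k-X^*)\bullet\Delta
=G_k+X^k_{22}\bullet(Y+\Delta_{22}),\\
Y&:=H^\top\Delta_{11}H-H^\top\Delta_{12}-\Delta_{12}^\top H .
\end{align*}
Since $\|\Delta\|\lesssim\|U-U^k\|$, Lemmas~\ref{lem:step}(d) and~\ref{lem:last}
give
\begin{equation}\label{ratekey}
G_k+X^k_{22}\bullet Y\lesssim\xi^2+\xi\|U-U^k\|\qquad(U\in\UC).
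\end{equation}

We apply \eqref{ratekey} twice. First, fix $U'\in\UC$ and put $T:=Z(U')_{12}$.
Hoffman's bound gives $U\in\UC$ with $Z(U)_{12}=T$ and
$\|U-U^k\|\lesssim\chi_k+\|Z^k_{12}-T\|\lesssim1+\|H\|$. For this point,
\[
Y=H^\top(\bar Z+Z^k_{11})H-H^\top T-T^\top H .
\]
So \eqref{ratekey} gives $\xi\|H\|^2\lesssim\xi(1+\|H\|)$, and $H$ is bounded.

Second, Hoffman's bound gives $U\in\UC$ with $\|U-U^k\|\lesssim\chi_k$. Since $H$ is
bounded, $\|Y\|\lesssim\chi_k$ for this point, and \eqref{ratekey} gives
$\chi_k^2\lesssim G_k\lesssim\xi^2+\xi\chi_k$. Hence $\chi_k\lesssim\xi$ and
$G_k\lesssim\xi^2$. The bound $\|X^k-X^*\|\lesssim\xi$ now follows from
\eqref{block}.
\end{proof}

\begin{remark}[Other regularizers]
Polyhedrality was used only in Theorem~\ref{thm:rate}. The other proofs need only
that the variables other than $y$ range over a compact convex semialgebraic set,
that $V$ is linear in them, and that $\phi$ is the support function of the image
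of this set. Theorems~\ref{thm:value}, \ref{thm:main}, \ref{thm:iff}
and~\ref{thm:residual} therefore also hold for the method of \cite{NY} when the
exponents of its $\ell_p$-norms are rational or infinite.
\end{remark}

\section{Examples}\label{sec:examples}

In this section, subscripts denote matrix entries.

\subsection{Zero row sums}

Take a connected graph on $n\ge2$ vertices. Impose $X\mathbf 1=0$, and $X_{ij}=0$
for distinct nonadjacent $i,j$. The graph Laplacian is feasible, so $r=n-1$.
Adding the row sum constraints gives $w$ with
$-\A^\top(w)=\mathbf 1\mathbf 1^\top$ and $b^\top w=0$, so $d=1$. If $C$ is positive
definite on $\mathbf 1^\perp$, then $(sw,0,0)\in\F$ for large $s$. The theorems of
\cite{NFKY,NLY,NY} do not apply to this formulation. By Theorems~\ref{thm:main},
\ref{thm:iff} and~\ref{thm:rate}, $g(U^k)=\frac\mu2\log k+O(1)$, and $X^k$ converges
to $X^*$ with error of exact order $k^{-1/2}$.

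\subsection{A nonoptimal limit}

We use a homogeneous version of a standard system of singularity degree two
\cite[Example~4.3.1]{DW}. Let $n=3$, $\mu=1$, $C=\diag(1,1,1)$, $b=0$ and
\[
\A(X)=-(X_{33},\ X_{22}+2X_{13}),
\]
with arbitrary $\rho,\lambda>0$. Then $0\in\F$ and
$\PC=\{\diag(x,0,0):x\ge0\}$. The reduced objective is $x-\log x$, so
$X^*=\diag(1,0,0)$.

The diagonal of $Z(U)$ is $(1,\,1+y_2,\,1+y_1)$, and its $(1,3)$ entry is
$y_2+O(1)$. Along the path we have $\|y_t\|\lesssim\sqrt t$, so positive
definiteness forces the second component of $y_t$ to be $O(t^{1/4})$. Hadamard's
inequality gives $\det Z_t\lesssim t^{3/4}$, and hence $\kappa\le3/4$. The feasible
point with $y=(\sqrt t,\,t^{1/4}/2)$ and $W=S=0$ has
\[
\det Z(U)=(1+t^{1/4}/2)(1+3\sqrt t/4),
\]
so $\Phi(t)\ge\frac34\log t-O(1)$. Thus $\kappa=3/4$. Since $\bar Z=1$, identity
\eqref{trace} gives $X^\infty_{11}=3/2$. Every run therefore satisfies
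\[
X^k\to\diag(3/2,\,0,\,0)\ne X^*,
\]
although $\|R^k\|\to0$. So a small stopping residual does not by itself certify
that the reduced problem has been solved.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{NLY} needs neither surjectivity nor strict
feasibility, once the optimal value is allowed to be infinite. When the
constraints admit positive semidefinite solutions that are all singular, the
primal iterates converge to one of maximum rank, and the stopping test is met
after $\Theta(\varepsilon^{-2})$ iterations. Singularity degree one is exactly
the condition under which the reduced primal--dual pair is solved as well.

Our constants are not explicit, and the one in Lemma~\ref{lem:last} may grow very
quickly with the dimension. We also give no rate for $\|X^k-X^\infty\|$ when
$d\ge2$. Finally, the lower bound in Theorem~\ref{thm:residual} uses the cap
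$\alpha_k\le\alpha_{\max}$. It would be interesting to know whether removing this
cap gives faster convergence without strict feasibility.

\end{document}
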